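# Bounded Cumulative Regret in Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cumulative regret of a learning policy, that is, the reward it loses relative to the optimal policy run on the same realization of the exogenous noise. For general finite Markov decision processes (MDPs), existing bounds on this quantity are of order $\sqrt T$. Learning the optimal policy does not improve the rate, since one wrong action can separate the two trajectories forever. We prove that every such separation can be undone. In any communicating MDP with $n$ states, an agent that knows the system equation and observes the noise can rejoin the exact trajectory of any unichain stationary policy after an arbitrary deviation. The expected time is polynomial in $n$ and linear in the length of the deviation. The strategy does not use the noise distribution, and no contraction or coalescence assumption is made. As a consequence, when the optimal policy is unique, a single learning policy has bounded cumulative regret: its supremum over all horizons has polynomially bounded expectation. We also show that without observing the noise, order $\sqrt T$ is unavoidable even with two states.

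**Keywords:** Cumulative Regret, Markov Decision Processes, Exogenous Noise, Coupling, Average Reward

## 1 Introduction

Many Markov decision processes (MDPs) are driven by an exogenous noise, such as the demand faced by a retailer or the arrivals to a queue. In these systems one can ask what the optimal policy would have earned on the noise that actually occurred. Sayedana, Caines, and Mahajan (2024) call a learner's shortfall from this amount its *cumulative regret*. They compare it with the usual *interim cumulative regret*, whose benchmark is $T$ times the optimal average reward, and prove that the two differ by $\tilde O(\sqrt T)$.

This leaves open how small the cumulative regret can be. Below $\sqrt T$ the choice of benchmark matters. The interim regret contains the $\sqrt T$ fluctuations of the reward itself, while in the cumulative regret these fluctuations have a chance to cancel.

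They do not cancel automatically. Suppose that the optimal inventory policy orders in batches, and that a learner once orders a single unit. Its inventory position is then shifted modulo the batch size. Following the optimal policy from then on never removes the shift, and the two realized rewards drift apart like a random walk. To cancel the fluctuations, the learner has to catch a moving target, namely the state that the optimal policy *would have* reached. Three lines of work bear on this problem.

**Regret in average reward MDPs.** Logarithmic regret is achievable in expectation (Burnetas and Katehakis, 1997; Jaksch et al., 2010). The comparison with the realized reward of the optimal policy appears in Talebi and Maillard (2018) and Abbasi-Yadkori et al. (2019), and is analyzed by Sayedana et al. (2024). These arguments control each trajectory separately, so they cannot go below $\sqrt T$. For linear quadratic systems, sharper sample path comparisons are possible because a stable closed loop forgets past errors (Faradonbeh et al., 2020).

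**MDPs with exogenous inputs.** We assume a known system equation and an observed noise of unknown law. This is the information structure of Wan et al. (2024), Liang et al. (2026), and Maran et al. (2026), who bound differences of expected values in episodic problems. Polatov and Sabag (2026) compare realized returns on a common disturbance sequence. They compute the best worst-case regret against a known lookahead policy, with discounting or a finite horizon.

**Pathwise optimality and coalescence.** Sample path optimality in a known model is studied by Leizarowitz (1996) and Belkina and Rotar (2005). Whether *uncontrolled* trajectories with a common noise meet is the basic question behind coupling from the past (Propp and Wilson, 1996) and road coloring (Friedman, 1990). They may never meet, even when the chain mixes in one step; see Grimmett and Holmes (2025).

**Our Work.** We show that in a communicating MDP control can always restore the meeting, at polynomial cost. We then use this fact to construct a learning policy whose states and actions coincide with those of the optimal policy after a random time of polynomially bounded mean.

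**Comparison.** To our knowledge, no bound of order $o(\sqrt T)$ on the cumulative regret was known for general finite MDPs, with or without observed noise. Our bounds depend only on the transition matrix and the mean rewards. They hold for *every* way of generating that matrix from a noise, although the joint motion of two trajectories can have arbitrarily slow time scales that the matrix does not reveal.

**Proof Approach.** Suppose that the agent repeats its deviation $m\gg n$ times, and imagine that after each repetition a copy of the agent switches to the target policy. The copies occupy at most $n$ states, so most of them merge with a later copy. The target trajectory is statistically like a typical copy. By stopping after a random number of repetitions, the agent therefore lands on it with probability about $1/m$. A failed attempt, however, is itself a deviation $m$ times as long as the first, so this step cannot simply be iterated.

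We instead build randomized controls at geometrically growing time scales and track the expected number of distinct states to which each control maps the state space. Whenever the agent's behavior can separate two trajectories at some scale, this number drops at the next scale. It can drop only by a factor of $n$ in total, and this bounds the total cost of all scales. The first step is in the spirit of the return time lemma of Kac (1947). The image size is a standard tool for synchronizing automata, and selecting scales of slow growth is an idea of Gromov (1981).

### 1.1 Contributions

1. We prove that any deviation from a unichain stationary policy can be undone in polynomial expected time, without knowledge of the noise distribution (Theorem 1).
2. We convert any estimator that eventually settles on a policy into a controller that eventually follows that policy's trajectory (Theorem 2). This gives bounded cumulative regret (Theorem 3).
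3. We show that observing the noise is necessary, that a factor linear in $n$ is unavoidable, and that Theorem 1 has no analogue for higher moments (Theorem 4).

### 1.2 Organization

Sec. 2 formulates the problem, Sec. 3 states the results, and Sec. 4 concludes. App. A constructs the policy and App. B analyzes it. App. C deduces Theorems 1–3, and App. D proves Theorem 4.

### 1.3 Notation

We write $\operatorname{sp}(V)=\max V-\min V$, and logarithms are natural. The letter $c$ and the notation $O(\cdot)$ stand for absolute constants, which may differ between statements.

## 2 Problem Formulation

### 2.1 System Model

The state space $\mathcal S$ and the action space $\mathcal A$ are finite, and $n=|\mathcal S|\ge2$. The noise $W_0,W_1,\dots$ is i.i.d. with law $p$ on an arbitrary measurable space. The system starts at $S_0=s_0$ and evolves as

$$S_{t+1}=f(S_t,A_t,W_t),\tag{1}$$

with reward $r(S_t,A_t,W_t)\in[0,1]$. Every finite MDP can be written in this form, usually in many ways. We denote the transition matrix by $P$ and the mean reward by $\bar r$.

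A *policy* $\mu$ chooses $A_t$ from $W_0,\dots,W_{t-1}$ and private randomness. Its total reward over the first $T$ steps is $R_T^\mu$. A policy is *law-free* if its definition does not involve $p$. It may involve $f$ and $r$.

Let $\Pi_{\rm SD}$ be the set of maps $\pi:\mathcal S\to\mathcal A$. The *reference trajectory* of $\pi\in\Pi_{\rm SD}$ is

$$X_0^\pi=s_0,\qquad X^\pi_{t+1}=f(X^\pi_t,\pi(X^\pi_t),W_t).$$

**Definition 1.** The *rejoining time* of a policy with respect to $\pi$ is

$$\zeta^\pi=\inf\{t:\ S_u=X_u^\pi\text{ and }A_u=\pi(X_u^\pi)\text{ for all }u\ge t\}.$$

### 2.2 The Average Reward Planning Setup

The *diameter* is $D=\max_{s\ne s'}\min_{\pi\in\Pi_{\rm SD}}T^\pi(s,s')$, where $T^\pi(s,s')$ is the expected time to reach $s'$ from $s$ under $\pi$. It is finite exactly when the MDP is communicating.

**Definition 2.** For $\pi\in\Pi_{\rm SD}$ with transition matrix $P^\pi$, let $\tau^\pi$ be the least $\tau\ge1$ such that

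$$\operatorname{sp}(V)\le\tau\operatorname{sp}(V-P^\pi V)\qquad\text{for all }V:\mathcal S\to\mathbb R.$$

Thus $\tau^\pi$ bounds the span of the differential value function of $\pi$ for every reward in $[0,1]$. It is finite exactly when $P^\pi$ is unichain, and periodic chains are allowed. It is at most $\max_sT^\pi(s,z)$ for every state $z$.

The following assumption is used only in Theorem 3.

**Assumption 1.** The MDP is communicating. The optimality equation

$$J^*+V^*(s)=\max_a\Big[\bar r(s,a)+\sum_{s'}P(s'|s,a)V^*(s')\Big]\tag{AROE}$$

has a solution for which, at each $s$, one action $\pi^*(s)$ exceeds all others by at least $\Delta\in(0,1]$. The policy $\pi^*$ is unichain, and we write $\tau^*=\tau^{\pi^*}$.

A unique maximizer makes the benchmark trajectory unambiguous. The unichain condition is then automatic if $V^*$ is unique up to a constant, as Sayedana et al. (2024) assume. Otherwise a small nonconstant harmonic function of $P^{\pi^*}$ could be added to $V^*$.

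### 2.3 The Average Reward Learning Setup

The cumulative regret and the interim cumulative regret of $\mu$ are

$$\mathcal R_T^\mu=R_T^{\pi^*}-R_T^\mu,\qquad \bar{\mathcal R}_T^\mu=TJ^*-R_T^\mu,$$

where $\pi^*$ and $\mu$ run on the same noise. Since rewards lie in $[0,1]$,

$$\sup_T|\mathcal R_T^\mu|\le\zeta^{\pi^*}.\tag{2}$$

## 3 Main Results

### 3.1 Undoing a Deviation

**Theorem 1.** *Let $\pi\in\Pi_{\rm SD}$, let $\mu$ be a law-free policy, and let $L$ be a stopping time. There is a law-free policy that agrees with $\mu$ before time $L$ and satisfies, for every noise law $p$,*

$$\mathbb E[\zeta^\pi]\le n^{c}\Big(\mathbb E[L]+D\log(2|\mathcal A|)+\tau^\pi\Big).$$

The proof is presented in App. C.1.

### 3.2 Implication for Learning

A learner cannot tell when its estimate of the optimal policy has changed for the last time. The next theorem shows that it does not need to.

**Theorem 2.** *Let $\hat\pi_t\in\Pi_{\rm SD}$ be any estimator computed from $W_0,\dots,W_{t-1}$, and let $L^\pi=\inf\{t:\hat\pi_u=\pi\text{ for all }u\ge t\}$. There is a law-free policy such that, for every $p$ and every $\pi\in\Pi_{\rm SD}$,*

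$$\mathbb E[\zeta^\pi]\le n^c\Big(\mathbb E[L^\pi]+\big(D\log(2|\mathcal A|)+\tau^\pi\big)\log(2+\mathbb E[L^\pi])\Big).$$

The proof is presented in App. C.2.

**Theorem 3.** *There is a law-free learning policy $\mu$ such that, for every $p$ satisfying Assumption 1,*

$$\mathbb E\Big[\sup_{T\ge0}|\mathcal R_T^\mu|\Big]\le\mathbb E[\zeta^{\pi^*}]\le n^c\Big(D+\frac{(\tau^*)^4}{\Delta^2}\Big)\log^2\frac{2|\mathcal A|\tau^*}{\Delta}.$$

The proof is presented in App. C.3. The policy is not given $D$, $\tau^*$, $\Delta$, or a horizon.

**Remark 1.** For this learner, $R_T^\mu-R_T^{\pi^*}$ is almost surely constant from some time on. Its reward therefore inherits the central limit theorem and the law of the iterated logarithm of the optimal policy. When the asymptotic variance is positive, the interim regret is of order $\sqrt{T\log\log T}$ infinitely often while the cumulative regret stays bounded. The rate equivalence of the two regrets thus does not extend below $\sqrt T$.

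### 3.3 Lower Bounds

**Theorem 4.** *The following statements hold.*

1. *There is a system with two states, two actions, and two possible noise laws, each with $D=2$, $\tau^*=1$, and $\Delta=1/2$, with the following property. Every learner that observes only its own states, actions, and rewards has, under one of the two laws,*
$$\mathbb E|\mathcal R_T^\mu|\ge\sqrt{T-1}/14\qquad\text{for all }T\ge1.$$
*This includes a learner that plays optimally from time $1$ on.*

2. *For all integers $n\ge2$, $L\ge1$ and all $\epsilon\in(0,1/L]$, there are a system with two actions and $D=n$, a policy $\pi$ with $\tau^\pi=1$, and a deviation of length $L$, such that every continuation satisfies*
$$\mathbb E[(\zeta^\pi)^\alpha]\ge e^{-1}L\,(n-1)^\alpha\epsilon^{1-\alpha}\qquad\text{for all }\alpha\ge1.$$

The proof is presented in App. D. By Part 2, the factor multiplying $\mathbb E[L]$ in Theorem 1 must grow at least linearly in $n$. Letting $\epsilon\to0$ shows that no moment above the first can be bounded in terms of the same parameters.

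## 4 Conclusion

Whether the cumulative regret can be guaranteed to fall below $\sqrt T$ depends on what the learner sees. With states and rewards alone, it cannot. With the noise observed, the effect of every early mistake can be erased, and the learner eventually follows the same sample path as a controller that knew the model from the start.

Our proof gives an astronomically large exponent $c$, which we have not tried to reduce. Determining the true exponent remains open, as do extensions to partially observed noise and to infinite state spaces.

## Appendix A. Construction of the Policy

### A.1 A General Statement

Fix $b=2^{100}$, $Q=800$, and $K=68Q$, so that $0.9^Q\le1/(2b)$. *Stage $i$* is the time interval $[t_i,t_{i+1})$, where $t_0=0$ and $t_{i+1}=t_i+Kb^i$. Note that $t_{i+1}\le2Kb^i$.

A *supervisor* is a causal, law-free rule that issues an instruction $I_i\in\Pi_{\rm SD}\cup\{\dagger\}$ at the start of each stage. When $I_i=\dagger$, it dictates the actions during that stage. All private randomness consists of independent seeds drawn as time goes on. The *history at stage $i$* consists of the noise and seeds up to the moment when $I_i$ has been issued. Define

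$$\mathsf L^\pi=\sum_{i\ge0}b^i\,\mathbf 1\{I_i\ne\pi\},\qquad \mathsf C^\pi=\#\{i\ge1:I_{i-1}=\pi\ne I_i\}.$$

**Proposition 1.** *For every supervisor there is a law-free policy that obeys it whenever $I_i=\dagger$ and satisfies, for all $p$ and $\pi$,*

$$\mathbb E[\zeta^\pi]\le n^c\Big(\mathbb E[\mathsf L^\pi]+\big(D\log(2|\mathcal A|)+\tau^\pi\big)(1+\mathbb E[\mathsf C^\pi])\Big).$$

The policy is constructed below, and the bound is proved in App. B.

### A.2 Reaching a Fixed State

**Lemma 1.** *For each state $z$ there is a law-free homing rule that reaches $z$ from any state in expected time at most $D_0=O(nD\log(2|\mathcal A|))$.*

*Proof.* Let $M=\lceil512\log(32n|\mathcal A|^n)\rceil$. In round $k=0,1,\dots$, first record $M$ blocks of $2^k$ noise values. For each stationary policy and each starting state, compute the fraction of blocks on which that policy would have visited $z$. Choose a policy whose smallest fraction is largest, and run it for $2^k$ steps. Stop on reaching $z$.

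One stationary policy minimizes the expected time to reach $z$ from all states at once (Bertsekas and Tsitsiklis, 1991). If $2^k\ge16D$, it succeeds on a block with probability at least $15/16$. By Hoeffding's inequality, all fractions are within $1/32$ of their means with probability at least $15/16$. In that case the chosen policy succeeds from every state with probability at least $7/8$. So each such round fails with conditional probability at most $1/4$. Round $k$ lasts $(M+1)2^k$ steps, and the expected total is $O(MD)$. ∎

### A.3 Plans and Flows

Fix $\pi\in\Pi_{\rm SD}$. A *walker* is a solution of (1), and it is *passive* while it follows $\pi$. All walkers use the same noise.

An *$m$-plan* $\mathcal B$ has a bounded random length, drawn independently of the noise. For each starting state $x$ and each of $m$ *branches*, it specifies a causal rule for choosing actions for that many steps. These rules may share private randomness, and they use only noise that arrives after the plan starts. We write $\mathcal B_k(x)$ for the final state of branch $k$.

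A *flow* is a $1$-plan. A flow $\Gamma$ defines a random map $\Gamma:\mathcal S\to\mathcal S$, and $|\Gamma|$ denotes its maximal length. The agent runs a flow by following the rule for its current state. The product $\Gamma\cdot\Psi$ runs $\Gamma$ and then runs $\Psi$ from the state reached, with fresh private randomness. Distinct factors of a product are therefore independent. Define

$$N(\Gamma)=\mathbb E|\Gamma(\mathcal S)|,\qquad d_\Gamma(x,y)=\mathbb P(\Gamma(x)\ne\Gamma(y)),$$

$$\kappa(\mathcal B,\Gamma)=\min_x\mathbb E\big|\{\Gamma(\mathcal B_k(x)):k\text{ a branch}\}\big|.$$

In the last expression, a single run of $\Gamma$ follows $\mathcal B$. We use four building blocks.

- $\mathrm{Pause}(M)$ is the flow that is passive for a number of steps uniform on $\{0,\dots,M-1\}$.
- $\mathrm{Fan}(\Gamma,m)$ is the $(m+1)$-plan built on $m$ successive copies of $\Gamma$. Branch $k\in\{0,\dots,m\}$ follows the first $k$ copies and is passive during the others.
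- $\mathrm{Guess}(\Gamma,m)$ is the flow that draws $k'$ uniformly from $\{1,\dots,m\}$, draws $k$ uniformly from $\{1,\dots,k'\}$, and follows branch $k$ of $\mathrm{Fan}(\Gamma,k')$. It begins with a copy of $\Gamma$.
- $\mathrm{Test}(\mathcal B,\Gamma)$ is the flow in which each starting state follows a uniformly chosen branch of $\mathcal B$, and then $\Gamma$ is run. The branches are chosen *independently for different starting states*.

### A.4 The Policy

Call stage $i$ *settled* for $\pi$ if $I_i=\pi$ and $S_{t_i}=X^\pi_{t_i}$. An *excursion* is a maximal run of consecutive stages that are not settled for $\pi$. The agent can compute $X_t^\pi$ from the observed noise, so it can recognize both. In stage $i$ it acts as follows.

> If $I_i=\dagger$, obey the supervisor. If $I_i=\pi$, make up to $Q$ *attempts*, each a run of $\mathrm{Pause}(2b^i)\cdot\Phi_i$. As soon as $S_t=X_t^\pi$, or when the attempts are used up, follow $\pi$ until the stage ends.

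In particular, the agent follows the reference trajectory throughout a settled stage. If an excursion begins at stage $j$, then $S_{t_j}=X^\pi_{t_j}$, and hence $I_j\ne\pi$.

The flows $\Phi_i$ depend on $\pi$, on the first stage $j$ of the current excursion, and on the history $h$ at stage $j$. We define them together with auxiliary flows $\Gamma_i$. Both $\Gamma_0$ and $\Phi_0$ are empty.

**The flow $\Phi_i$.** For $1\le\ell\le i$, put

$$G_{i,\ell}=\mathrm{Guess}(\Gamma_{i-\lfloor\ell/2\rfloor},64^\ell),\qquad H_{i,\ell}=H_{i,\lfloor\ell/2\rfloor}\cdot G_{i,\ell},$$

with $H_{i,0}$ empty. The flow $\Phi_i$ equals $H_{i,\ell}\cdot\Phi_{i-\ell}$ with probability $2^{-\ell-1}$ for each $1\le\ell\le i$. With the remaining probability, which is at least $1/2$, it equals $\Gamma_i\cdot\Phi_{i-1}^{12}$. Every option begins with $\Gamma_i$.

**The comparison plan $\mathcal C_i$**, for $i\ge1$. Draw $a$ uniformly from $\{0,\dots,11\}$. One branch follows $\Gamma_i\cdot\Phi_{i-1}^a$, and the other is passive for the same time.

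**The replay plan $\mathcal E_i$**, for $i\ge j$. This $2$-plan runs the following procedure for a number of steps uniform on $\{0,\dots,4Kb^i-1\}$.

1. The two walkers move together, by the homing rule, to the state $X^\pi_{t_j}$ recorded in $h$.
2. A *replay* starts. The first walker is passive. The second acts as the supervisor and the agent would act from history $h$ onward, with fresh seeds, if the incoming noise were $W_{t_j},W_{t_j+1},\dots$.
3. If the replayed agent reaches the start of a settled stage of index at most $i$, the walkers coincide and the procedure returns to step 1. If it completes stage $i$ without doing so, both walkers are passive from then on.

**The flow $\Gamma_{i+1}$.** With $\mathcal B_{i,\ell}=\mathrm{Fan}(\Gamma_{i-\lfloor\ell/2\rfloor},64^\ell)$, set

$$\Gamma_{i+1}=\mathrm{Pause}(b^i)\cdot\Gamma_i\cdot\prod_{\ell=1}^i\mathrm{Test}(\mathcal B_{i,\ell},\Gamma_{i-\ell})^{(64^\ell+1)^2}\cdot\mathrm{Test}(\mathcal C_i,\Gamma_{i-1})\cdot\mathrm{Test}(\mathcal E_i,\Gamma_i).$$

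A test is omitted when its plan is undefined.

The definition is not circular. Stage $i$ uses only the flows $\Gamma_l$ with $l\le i$, and these replay only stages of index less than $i$.

By induction, $|\Gamma_i|\le b^i$ and $|\Phi_i|\le66b^i$. Indeed, $\sum_{\ell\ge1}64^\ell b^{-\lfloor\ell/2\rfloor}\le65$ gives $|H_{i,\ell}|\le65b^i$ and hence the bound on $\Phi_i$. Moreover,

$$b^{-i}|\Gamma_{i+1}|\le2+\sum_{\ell\ge1}(64^\ell+1)^3b^{-\lfloor\ell/2\rfloor}+2+(4K+1)\le b.$$

An attempt thus lasts at most $68b^i$ steps, and $Q$ attempts fit into stage $i$.

## Appendix B. Proof of Proposition 1

Fix $p$ and $\pi$ such that $D$ and $\tau=\tau^\pi$ are finite, and write $X_t=X_t^\pi$. Fix an excursion that begins at stage $j$ with history $h$. Until the last paragraph of App. B.5, all probabilities are conditional on $h$.

Write $N_i=N(\Gamma_i)$. Since $\Gamma_i$ is a factor of $\Gamma_{i+1}$,

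$$n=N_0\ge N_1\ge\cdots\ge1.$$

Let $i_0$ be the least integer with $b^{i_0-1}\ge D_0+500\tau$. Call a flow *mixing* if it begins with $\mathrm{Pause}(M)$ for some $M\ge500\tau$. Then $\Gamma_i$ is mixing for all $i\ge i_0$.

### B.1 Preliminary Results

**Lemma 2.** *Let $M\ge500\tau$ and $\phi:\mathcal S\to[0,1]$. The expected value of $\phi$ after $\mathrm{Pause}(M)$ varies by at most $0.004$ with the starting state.*

*Proof.* Since $P^\pi$ is unichain, we can write $\phi=\lambda+V-P^\pi V$ with $\lambda$ constant. By Definition 2, $\operatorname{sp}(V)\le\tau$. The expected value is $\lambda+(V-(P^\pi)^MV)/M$, whose span is at most $2\tau/M$. ∎

The next lemma says that a plan that can split one walker can also be used to merge different walkers.

**Lemma 3.** *Let $\mathcal B$ be an $m$-plan and $\mathcal T=\mathrm{Test}(\mathcal B,\Gamma)$. For every $U\subseteq\mathcal S$,*

$$\kappa(\mathcal B,\Gamma)\,|U|-N(\Gamma)\le m^2\big(|U|-\mathbb E|\mathcal T(U)|\big).$$

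*Proof.* Condition on everything except the choices of branches, and let $C_x=\{\Gamma(\mathcal B_k(x))\}_k$ for $x\in U$. For each $z\in\bigcup_xC_x$, fix one $x(z)\in U$ with $z\in C_{x(z)}$.

Consider the pairs $(x,z)$ with $z\in C_x$ and $x\ne x(z)$. There are at least $\sum_x|C_x|-|\Gamma(\mathcal S)|$ of them. For each, the event $\mathcal T(x)=\mathcal T(x(z))=z$ has conditional probability at least $m^{-2}$. The number of these events that occur is at most $|U|-|\mathcal T(U)|$. Taking expectations proves the claim. ∎

**Lemma 4.** *For the plans that appear in $\Gamma_{i+1}$,*

$$\kappa(\mathcal B_{i,\ell},\Gamma_{i-\ell})\le 2N_{i-\ell}/N_{i+1},\tag{3}$$

$$\kappa(\mathcal C_i,\Gamma_{i-1})\le1+5\log(N_{i-1}/N_{i+1}),\tag{4}$$

$$\kappa(\mathcal E_i,\Gamma_i)\le1+5\log(N_i/N_{i+1}).\tag{5}$$

*Proof.* Consider a factor $\mathrm{Test}(\mathcal B,\Gamma_l)$ of $\Gamma_{i+1}$, where $\mathcal B$ has $m$ branches, and put $\kappa=\kappa(\mathcal B,\Gamma_l)$. Let $N^-$ and $N^+$ be the expected sizes of the image of $\mathcal S$ just before and just after this factor. Then $N_{i+1}\le N^+\le N^-\le N_i\le N_l$. The test is independent of the preceding factors, so Lemma 3 gives

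$$\kappa N^--N_l\le m^2(N^--N^+).$$

The test in (3) is repeated $m^2$ times. Summing over the repetitions gives $m^2(\kappa N_{i+1}-N_l)\le m^2N_l$, which is (3).

For $m=2$ we obtain $(\kappa-1)N^-\le4(N_l-N_{i+1})$. With $u=\log(N_l/N_{i+1})$, it follows that $\kappa-1\le\min\{1,4(e^u-1)\}\le5u$. This proves (4) and (5). ∎

### B.2 Effective Flows

For a flow $\Psi$, let $v_\Psi(x,y)$ be the probability that a walker running $\Psi$ from $y$ meets a passive walker started from $x$. A meeting at any time during $\Psi$ counts, including both endpoints. Let $\Gamma^\pi(x)$ be the state reached from $x$ by remaining passive for the duration of $\Gamma$.

**Definition 3.** A flow $\Phi=\Gamma\cdot\Psi$ is *$(\Gamma,\beta)$-effective* if

$$\mathbb P\big(v_\Psi(\Gamma^\pi(x),\Gamma(x))\ge\beta\big)\ge0.9\qquad\text{for every }x.$$

The empty flow is effective with $\Gamma$ empty and $\beta=1$. Appending a flow preserves effectiveness. If all options of a mixture begin with $\Gamma$, and an option of probability $\theta$ is $(\Gamma,\beta)$-effective, then the mixture is $(\Gamma,\theta\beta)$-effective.

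If $\Phi$ is $(\Gamma,\beta)$-effective, then for all states $x,y_1,\dots,y_k$,

$$\sum_{l=1}^kv_\Phi(x,y_l)\ge\beta\Big(\mathbb P\big(\Gamma(x)\in\{\Gamma(y_1),\dots,\Gamma(y_k)\}\big)-0.1\Big).\tag{6}$$

Indeed, the left side is at least $\mathbb E\sum_lv_\Psi(\Gamma^\pi(x),\Gamma(y_l))$. This sum is at least $\beta$ whenever the event in (6) and the event in Definition 3 both occur. For $k=1$, (6) reads

$$v_\Phi(x,y)\ge\beta\big(0.9-d_\Gamma(x,y)\big).\tag{7}$$

**Lemma 5.** *Let $\Phi$ be $(\Gamma,\beta)$-effective and let $\Gamma'$ be mixing. If $\kappa(\mathrm{Fan}(\Gamma',m),\Gamma)\le0.04m$, then $\mathrm{Guess}(\Gamma',m)\cdot\Phi$ is $(\Gamma',0.4\beta/m)$-effective.*

*Proof.* For $k\ge1$, run $\mathrm{Fan}(\Gamma',k)$ from $x$, call the final states $Z_0,\dots,Z_k$, and set

$$\alpha_k(x)=\mathbb P\big(\Gamma(Z_0)\notin\{\Gamma(Z_1),\dots,\Gamma(Z_k)\}\big).$$

All branches are passive during the initial pause. By Lemma 2, $\operatorname{sp}(\alpha_k)\le0.004$.

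Now run $\mathrm{Fan}(\Gamma',m)$ from a state that attains the minimum in $\kappa$, and count each distinct value of $\Gamma(Z_k)$ at its last occurrence. Let $Y_k$ be the state after the first $k$ copies of $\Gamma'$. From that time on, branches $k,\dots,m$ form $\mathrm{Fan}(\Gamma',m-k)$ started at $Y_k$. Therefore, for every $x$,

$$0.04m\ge\sum_{k=0}^{m-1}\mathbb E[\alpha_{m-k}(Y_k)]\ge\sum_{k=1}^m\alpha_k(x)-0.004m.$$

Next consider $\mathrm{Guess}(\Gamma',m)$ started from $x$, with its underlying $\mathrm{Fan}(\Gamma',k')$. Let $E$ be the event that $\Gamma(Z_0)\in\{\Gamma(Z_1),\dots,\Gamma(Z_{k'})\}$. We have just shown that $\mathbb P(E^c)\le0.05$. Let $\mathcal F$ be generated by the noise and seeds of the first copy of $\Gamma'$. By Markov's inequality, $\mathbb P(E\mid\mathcal F)\ge1/2$ with probability at least $0.9$.

Write $\mathrm{Guess}(\Gamma',m)\cdot\Phi=\Gamma'\cdot\Psi'$. Since branch $0$ is the passive walker, (6) gives

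$$v_{\Psi'}(\Gamma'^{\,\pi}(x),\Gamma'(x))\ge\mathbb E\Big[\frac1{k'}\sum_{k=1}^{k'}v_\Phi(Z_0,Z_k)\,\Big|\,\mathcal F\Big]\ge\frac\beta m\big(\mathbb P(E\mid\mathcal F)-0.1\big).$$

The right side is at least $0.4\beta/m$ with probability at least $0.9$. ∎

**Lemma 6.** *Let $i\ge i_0$. If $\Phi_{i-1}$ is $(\Gamma_{i-1},\beta)$-effective and $\kappa(\mathcal C_i,\Gamma_{i-1})\le1.005$, then $\Gamma_i\cdot\Phi_{i-1}^{12}$ is $(\Gamma_i,\min\{1/2,4\beta\})$-effective.*

*Proof.* Start a passive walker and a walker running $\Gamma_i\cdot\Phi_{i-1}^{12}$ from $x$. For $a=0,\dots,11$, let $(Z_a,Y_a)$ be their states after $\Gamma_i\cdot\Phi_{i-1}^a$. Put

$$\xi=\frac1{12}\sum_{a=0}^{11}d_{\Gamma_{i-1}}(Z_a,Y_a).$$

The minimum of $\mathbb E[\xi]$ over $x$ is $\kappa(\mathcal C_i,\Gamma_{i-1})-1$. By Lemma 2, $\mathbb E[\xi]\le0.01$ for every $x$. Let $\mathcal F$ be generated by the run of $\Gamma_i$. Then $\mathbb E[\xi\mid\mathcal F]\le0.1$ with probability at least $0.9$.

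Work on this event, and let $v$ be the conditional probability of a meeting during $\Phi_{i-1}^{12}$. The event $B_a$ that the first $a$ copies contain no meeting has conditional probability at least $1-v$. By (7),

$$v\ge\sum_{a=0}^{11}\mathbb E\big[\mathbf 1_{B_a}v_{\Phi_{i-1}}(Z_a,Y_a)\mid\mathcal F\big]\ge12\beta\big(0.9(1-v)-0.1\big).$$

If $v\le1/2$, this gives $v\ge4\beta$. ∎

### B.3 Most Scales Are Effective

Let $\beta_i$ be the largest $\beta$ for which $\Phi_i$ is $(\Gamma_i,\beta)$-effective.

**Lemma 7.** *All but $O(\log n)$ indices $i\ge i_0$ satisfy $\beta_i\ge1/4$.*

*Proof.* Call $i$ *regular* if

$$\log(N_{i-\ell}/N_{i+1})\le(\ell+1)/2000\qquad\text{for all }0\le\ell\le i.$$

*Step 1: at most $2000\log n$ indices are irregular.* Take any finite set of irregular indices. Its largest element $i$ lies in an interval $[i-\ell,i]$ containing fewer than $2000\log(N_{i-\ell}/N_{i+1})$ integers. Remove this interval and repeat. The intervals obtained are disjoint, so the logarithms sum to at most $\log n$.

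*Step 2: bounds at a regular index.* Let $i\ge i_0$ be regular, and let $\ell_0$ be the least integer with $64^{\ell_0}\ge25n$. We claim that

$$\beta_i\ge\min\{1/4,\,2\beta_{i-1}\},\tag{8}$$

$$\beta_i\ge2^{-18\ell}\beta_{i-\ell}\qquad\text{for }1\le\ell\le i-i_0,\tag{9}$$

$$\beta_i\ge2^{-18\ell_0}\qquad\text{if }i\ge i_0+\ell_0.\tag{10}$$

By (4), $\kappa(\mathcal C_i,\Gamma_{i-1})\le1.005$. Lemma 6 then gives (8), since the corresponding option of $\Phi_i$ has probability at least $1/2$.

For $1\le l\le i-i_0$, the flow $\Gamma_{i-\lfloor l/2\rfloor}$ is mixing, and (3) gives

$$\kappa(\mathcal B_{i,l},\Gamma_{i-l})\le2e^{(l+1)/2000}\le0.04\cdot64^l.$$

By Lemma 5, placing $G_{i,l}$ in front of a $(\Gamma_{i-l},\beta)$-effective flow gives a $(\Gamma_{i-\lfloor l/2\rfloor},2^{-8l}\beta)$-effective flow. Apply this to $\Phi_{i-\ell}$ successively with $l=\ell,\lfloor\ell/2\rfloor,\dots,1$. These values sum to at most $2\ell$, so $H_{i,\ell}\cdot\Phi_{i-\ell}$ is $(\Gamma_i,2^{-16\ell}\beta_{i-\ell})$-effective. This option has probability $2^{-\ell-1}\ge2^{-2\ell}$, which proves (9).

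For (10), take $\ell=\ell_0$ and make the first application of Lemma 5 with $\Gamma$ and $\Phi$ empty. Its hypothesis holds because $\kappa\le n\le0.04\cdot64^{\ell_0}$. Then append $\Phi_{i-\ell_0}$ and continue as before.

*Step 3: counting.* For regular $i\ge i_0+\ell_0$, let $\sigma(i)$ be the least integer $k\ge0$ with $\beta_i\ge2^{-k}/4$. At the first such index, $\sigma\le18\ell_0$ by (10).

Let $i<i'$ be consecutive regular indices in this range. If $i'=i+1$, then $\sigma(i')\le\max\{\sigma(i)-1,0\}$ by (8). If $g\ge1$ irregular indices lie between them, then $\sigma(i')\le\sigma(i)+36g$ by (9). Every regular index with $\sigma>0$ is thus followed either by a decrease of $\sigma$ or by an irregular index. By Step 1, there are at most $18\ell_0+37\cdot2000\log n$ such indices. Adding the irregular indices and the first $\ell_0$ indices proves the lemma. ∎

### B.4 The Replay Inequality

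Let $j'\le\infty$ be the first settled stage after $j$. For $i\ge j$, define

$$q_i=\mathbb P(j'>i),\qquad \rho_i=b^iq_i,\qquad u_i=\mathbb E\min\{t_{j'},t_{i+1}\}=t_j+K\sum_{l=j}^i\rho_l,$$

$$F_i=\mathbb E\sum_{t_j\le t<\min\{t_{j'},t_{i+1}\}}d_{\Gamma_i}(X_t,S_t),\qquad \delta_i=\log(N_i/N_{i+1}).$$

Note that $\sum_i\delta_i\le\log n$.

**Lemma 8.** *For $i\ge\max\{j,i_0\}$, we have $F_i\le60\,\delta_i\,(u_i+D_0)$.*

*Proof.* Let $\Lambda=4Kb^i$. Run the procedure that defines $\mathcal E_i$ indefinitely from any state, and let $(Z_t,Y_t)$ be the two walkers. Given the past, each replay has the law of the actual excursion up to time $\min\{t_{j'},t_{i+1}\}$.

Assign infinite duration to a replay that does not return to step 1. The duration of a replay, truncated at $\Lambda/2$, then has conditional mean at most $u_i+2K\rho_i\le3u_i$. Each homing period has conditional mean at most $D_0$.

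Let $\nu$ be the number of replays that start before time $\Lambda/2$. The first homing period, these $\nu$ truncated replays, and the homing periods following them have total length at least $\Lambda/2$. The event $\{\nu\ge k\}$ is determined by the time the $k$-th replay starts. Therefore

$$\Lambda/2\le D_0+\mathbb E[\nu]\,(3u_i+D_0).$$

Since $D_0\le\Lambda/4$, we get $\mathbb E[\nu]\ge\Lambda/(12(u_i+D_0))$.

Each of these replays ends, or completes stage $i$, by time $\Lambda$, because $t_{i+1}\le\Lambda/2$. Hence

$$\frac1\Lambda\sum_{t<\Lambda}\mathbb E[d_{\Gamma_i}(Z_t,Y_t)]\ge\frac{\mathbb E[\nu]F_i}{\Lambda}\ge\frac{F_i}{12(u_i+D_0)}.$$

The minimum of the left side over starting states is $\kappa(\mathcal E_i,\Gamma_i)-1$, which is at most $5\delta_i$ by (5). ∎

### B.5 The Length of an Excursion

Let $\epsilon_i=\mathbb P(j'>i,\ I_i\ne\pi)$.

**Lemma 9.** *If $i\ge j$ and $\beta_i\ge1/4$, then*

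$$q_{i+1}\le\frac{q_i}{2b}+\epsilon_i+\epsilon_{i+1}+\frac{2F_i}{b^i}.$$

*Proof.* For passive walkers $(Z_u,Y_u)$ started at $(x,y)$, put

$$\bar d(x,y)=b^{-i}\sum_{0\le u<b^i}\mathbb E[d_{\Gamma_i}(Z_u,Y_u)].$$

Consider an attempt that starts with $(X_t,S_t)=(x,y)$. Counting only pauses shorter than $b^i$ and using (7), it produces a meeting with probability at least $\frac18(0.9-\bar d(x,y))$. So it fails with probability at most $0.9+\bar d(x,y)$.

Let $B_a$ be the event that $j'>i$, $I_i=\pi$, and the first $a$ attempts of stage $i$ fail. On $B_a$, let $\bar d_a$ be the value of $\bar d$ at the start of the next attempt. Then $\mathbb P(B_{a+1})\le0.9\,\mathbb P(B_a)+\mathbb E[\bar d_a\mathbf 1_{B_a}]$, and so

$$\mathbb P(B_Q)\le0.9^Qq_i+\sum_{a<Q}\mathbb E[\bar d_a\mathbf 1_{B_a}].$$

For each $u<b^i$, the pause of an attempt lasts more than $u$ steps with probability at least $1/2$, independently of the noise. The pause of attempt $a+1$ therefore contributes at least $\frac12b^i\,\mathbb E[\bar d_a\mathbf 1_{B_a}]$ to $F_i$. A meeting during the pause does not affect this, since $d_{\Gamma_i}$ vanishes afterward. The pauses are disjoint, so the last sum is at most $2F_i/b^i$.

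Finally, if $j'>i+1$, then $I_i\ne\pi$, or $I_{i+1}\ne\pi$, or $B_Q$ occurs. ∎

We can now finish the proof. Define

$$\Theta_i=D_0+u_i+K\rho_i,\qquad\text{so that}\qquad\Theta_{i+1}=D_0+u_i+2K\rho_{i+1}.$$

Let $i_1=\max\{j,i_0\}$. If $i\ge i_1$ and $\beta_i\ge1/4$, Lemmas 8 and 9 give

$$\rho_{i+1}\le\rho_i/2+b^{i+1}(\epsilon_i+\epsilon_{i+1})+120\,b\,\delta_i(u_i+D_0),$$

and hence

$$\Theta_{i+1}\le(1+240Kb\,\delta_i)\,\Theta_i+2Kb^{i+1}(\epsilon_i+\epsilon_{i+1}).$$

For the other indices $i\ge i_1$, the trivial bound $\rho_{i+1}\le b\rho_i$ gives $\Theta_{i+1}\le2b\,\Theta_i$. By Lemma 7 there are only $O(\log n)$ of these. Since $\sum_i\delta_i\le\log n$, the product of all the multiplicative factors is $n^{O(1)}$.

We have $\Theta_{i_1}\le D_0+3K(b^j+b^{i_0})$ and $b^{i_0}=O(D_0+\tau)$. Also $\epsilon_j=1$, because $I_j\ne\pi$. Since $u_i\le\Theta_i$ and $u_i\uparrow\mathbb E[t_{j'}]$, we conclude that

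$$\mathbb E[t_{j'}\mid h]\le n^{O(1)}\Big(D_0+\tau+\mathbb E\Big[\sum_{j\le i<j'}b^i\mathbf 1\{I_i\ne\pi\}\,\Big|\,h\Big]\Big).\tag{11}$$

We now remove the conditioning. Whether an excursion begins at stage $j$ is determined by the history at that stage, so (11) can be summed over all excursions. The excursions are disjoint. An excursion that begins at $j\ge1$ has $I_{j-1}=\pi\ne I_j$, so there are at most $1+\mathsf C^\pi$ of them. After the last one, every stage is settled. Thus $\zeta^\pi$ is at most the sum of $t_{j'}$ over all excursions, and

$$\mathbb E[\zeta^\pi]\le n^{O(1)}\big(\mathbb E[\mathsf L^\pi]+(D_0+\tau)(1+\mathbb E[\mathsf C^\pi])\big).$$

Substituting $D_0$ from Lemma 1 proves Proposition 1. ∎

## Appendix C. Proofs of the Upper Bounds

We use the inequality $\sum_{l\le i}b^l\le1+bt_i$, which follows from the definition of $t_i$.

### C.1 Proof of Theorem 1

Let $I_i=\dagger$ if $t_i<L$, and let $I_i=\pi$ otherwise. When it has control, the supervisor follows $\mu$ before time $L$ and $\pi$ afterward. Then $\mathsf C^\pi=0$ and $\mathsf L^\pi\le1+bL$. Proposition 1 gives the result. ∎

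### C.2 Proof of Theorem 2

Let $I_i=\hat\pi_{t_i}$. Then $I_i\ne\pi$ implies $t_i<L^\pi$, so $\mathsf L^\pi\le1+bL^\pi$. Since $t_i\ge e^i$ for $i\ge1$, we also have $\mathsf C^\pi\le\log(1+L^\pi)$. Proposition 1 and Jensen's inequality give the result. ∎

### C.3 Proof of Theorem 3

Let $(\hat P,\hat r)$ be the model obtained by replacing $p$ with the empirical law of $W_0,\dots,W_{t-1}$. Let $\hat\pi_t$ be greedy for some solution of its optimality equation. If $t=0$ or there is no solution, choose $\hat\pi_t$ arbitrarily. Write $\tau=\tau^*$ and $\varepsilon=\Delta/(13\tau^2)$.

Let $E_t$ be the event that, for all $(s,a)$, the mean rewards differ by at most $\varepsilon$ and the transition laws differ by at most $\varepsilon$ in total variation. By Hoeffding's inequality and a union bound over subsets of $\mathcal S$,

$$\mathbb P(E_t^c)\le2n|\mathcal A|(2^n+1)e^{-2t\varepsilon^2}.\tag{12}$$

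We show that $\hat\pi_t=\pi^*$ on $E_t$.

*Step 1: $\pi^*$ is strictly greedy in the empirical model.* For every $V$,

$$\operatorname{sp}(V-\hat P^{\pi^*}V)\ge(1/\tau-2\varepsilon)\operatorname{sp}(V)\ge\operatorname{sp}(V)/(2\tau).$$

So $\hat P^{\pi^*}$ is unichain. Let $\hat V$ be the differential value function of $\pi^*$ in the empirical model. Up to a constant, $(I-\hat P^{\pi^*})(\hat V-V^*)$ equals $(\hat r-\bar r)+(\hat P-P)V^*$ evaluated along $\pi^*$. Since $\operatorname{sp}(V^*)\le\tau$, this function has span at most $4\varepsilon\tau$. Hence $\operatorname{sp}(\hat V-V^*)\le8\varepsilon\tau^2$.

With respect to $\hat V$, the empirical gap of every action other than $\pi^*(s)$ is therefore at least $\Delta-4\varepsilon\tau-8\varepsilon\tau^2>0$. Thus $\hat V$ solves the empirical optimality equation, with unique maximizer $\pi^*$.

*Step 2: the solution is unique up to a constant.* Let $V'$ be another solution, and let $g=V'-\hat V$. The constant in both equations is the optimal empirical average reward. Hence $g\ge\hat P^{\pi^*}g$, and the set of minimizers of $g$ is closed under $\hat P^{\pi^*}$.

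Let $s$ maximize $g$, and let $a$ be greedy for $V'$ at $s$. Then $g(s)$ equals $\sum_{s'}\hat P(s'|s,a)g(s')$ minus the empirical gap of $a$. This forces $a=\pi^*(s)$ and shows that the set of maximizers is closed as well. Two nonempty closed sets of a unichain matrix intersect, so $g$ is constant. Therefore $\hat\pi_t=\pi^*$.

*Step 3: conclusion.* Let $\iota=\log(2|\mathcal A|\tau/\Delta)$. By (12),

$$\mathbb E[L^{\pi^*}]\le1+\sum_{t\ge1}\min\Big\{1,\sum_{u\ge t}\mathbb P(E_u^c)\Big\}=O(n\,\iota\,\tau^4/\Delta^2).$$

In particular, $\log(2+\mathbb E[L^{\pi^*}])=O(n\iota)$. Theorem 2 and (2) complete the proof. ∎

## Appendix D. Proof of Theorem 4

### D.1 Proof of Part 1

Let $\mathcal S=\{0,1\}$ and $\mathcal A=\{1,2\}$. The noise is $W=(B^1,B^2,\theta)$, where $B^1,B^2$ are independent fair bits and $\theta\in\{1,2\}$ is a constant that indexes the two laws. Put

$$f(s,a,W)=s\oplus B^a,\qquad r(s,a,W)=\tfrac12\big(s+\mathbf 1\{a=\theta\}\big).$$

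The next state is uniform under either action. Hence $\pi^*\equiv\theta$, $D=2$, $\tau^*=1$, and $\Delta=1/2$. The first reward reveals $\theta$, so a learner can play optimally from time $1$ on.

For any learner, choose $\theta$ such that $E=\{A_0\ne\theta\}$ has probability at least $1/2$. Flipping the bit $B_0^\theta$ preserves the law of the noise and the event $E$. On $E$, it changes nothing that the learner observes or earns. However, it replaces $X_t=X_t^{\pi^*}$ by $1-X_t$ for every $t\ge1$.

On $E$, the flip therefore changes $\mathcal R_T^\mu$ by $|Z|/2$ in absolute value, where $Z=\sum_{t=1}^{T-1}(2X_t-1)$. This is a sum of independent fair signs and is independent of $E$. By the triangle inequality and Hölder's inequality,

$$2\,\mathbb E|\mathcal R_T^\mu|\ge\frac14\mathbb E|Z|\ge\frac14\cdot\frac{(\mathbb EZ^2)^{3/2}}{(\mathbb EZ^4)^{1/2}}\ge\frac14\sqrt{\frac{T-1}3}$$

for $T\ge2$. Since $8\sqrt3<14$, the claim follows. ∎

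### D.2 Proof of Part 2

Let $\mathcal S=\mathbb Z/n\mathbb Z$ and $\mathcal A=\{0,1\}$. The noise is $W=(U,B)$, where $U$ is uniform on $\mathcal S$ and $B$ is an independent Bernoulli$(\epsilon)$ variable. Put $f(s,a,W)=s+U+aB$ and $\pi\equiv0$. The next state is always uniform, so $D=n$ and $\tau^\pi=1$.

The deviation plays action $1$ for $L$ steps. Exactly one of $B_0,\dots,B_{L-1}$ equals $1$ with probability $L\epsilon(1-\epsilon)^{L-1}\ge L\epsilon/e$. On this event $S_L-X_L^\pi=1$. The difference can change only by $+1$, and only when $B_t=1$. Rejoining therefore requires $n-1$ further times with $B_t=1$, and the wait for them has mean $(n-1)/\epsilon$. By Jensen's inequality,

$$\mathbb E[(\zeta^\pi)^\alpha]\ge\frac{L\epsilon}{e}\Big(\frac{n-1}{\epsilon}\Big)^\alpha.\qquad∎$$
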